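\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\Top}{top}

\title{Selecting Well-Conditioned Interpolation Nodes\\ from Scattered Points without Elimination}
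\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Pc\subseteq\R^m$ be a set of $L$ points that lies on no algebraic hypersurface of degree $\le n$, and let $N=\binom{m+n}{m}$. The \emph{scattered polynomial interpolation problem} is to select $N$ nodes in $\Pc$ on which interpolation of total degree $n$ is uniquely solvable and well conditioned, and to compute the interpolant. We give a randomized algorithm that returns nodes whose Lebesgue constant on $\Pc$ is at most $2N^{3/2}$. In exact real arithmetic and fixed dimension $m$, it needs $\Ot(LN)$ expected operations and $\Ot(L)$ expected storage. A variant needs $\Ot(LN^{1-\delta})$ expected operations with $\delta=\delta(m)>0$, which is subquadratic for $L=\Oc(N)$.

The key is a result on arbitrary $L\times N$ matrices of rank $N$. A set of $N$ rows can be drawn with probability exactly proportional to its squared determinant from an expected number of $\Oc(\log^3L)$ computations of leverage scores. All rows are chosen simultaneously, by integrating one ordinary differential equation.
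\end{abstract}

\section{Introduction}
In many applications a function $f:\R^m\to\R$ is accessible only on a prescribed finite set $\Pc$, such as the vertices of a mesh or the positions of particles. To interpolate $f$ in the space $\Pi_n$ of polynomials of total degree $\le n$, one has to pick $N=N(m,n):=\binom{m+n}{m}$ of these points. A set $P$ of $N$ nodes is called \emph{generic} if no nonzero element of $\Pi_n$ vanishes on it. It then has Lagrange polynomials $\ell_p\in\Pi_n$, $p\in P$, and a \emph{Lebesgue constant}
\[
\Lambda(P,\Pc)=\max_{x\in\Pc}\sum_{p\in P}|\ell_p(x)| .
\]
On $\Pc$, the error of the interpolant is at most $1+\Lambda(P,\Pc)$ times the error of best uniform approximation. This leads to the following version of the polynomial interpolation problem (PIP).

\begin{problem}[Scattered PIP]\label{PIP}
Let $\Pc\subseteq\R^m$ be a set of $L$ points that lies on no algebraic hypersurface of degree $\le n$, and let $f:\Pc\to\R$. Find a generic set $P\subseteq\Pc$ with $\Lambda(P,\Pc)\le N^{\Oc(1)}$, and the polynomial $Q\in\Pi_n$ that agrees with $f$ on $P$.
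\end{problem}

The assumption on $\Pc$ is necessary for a generic subset to exist. Hecht, Cheeseman, Hoffmann and Sbalzarini \cite{HCHS} construct generic nodes and the interpolant in time $\Oc(N^2)$ and storage $\Oc(mN)$, provided that the nodes may be placed freely. They leave the case of a given, arbitrarily distributed $\Pc$ open. Their recursion needs $N(m-1,n)$ nodes on a hyperplane, so for $m,n\ge2$ it cannot start on points in general position. The faster transforms of \cite{vdHS,HH} also rely on grids.

Once the nodes are fixed, fast methods are available. Structured solvers \cite{BJMS} exploit that the Vandermonde matrix has displacement rank $\Oc(N^{1-1/m})$, and Krylov methods reach near-quadratic time; see \cite{FGS,Wied} and, recently, \cite{Moh}. These results do not address the choice of good nodes.

That choice is usually made by elimination. Approximate Fekete and discrete Leja points \cite{BDSV} come from pivoted QR and LU factorizations and cost $\Oc(LN^2)$ operations. Additional row exchanges, as in \cite{GE}, guarantee $\Lambda\le2N$. A randomized alternative is \emph{volume sampling} \cite{HKPV,AB,DW}, which draws $P$ with probability proportional to its squared Vandermonde determinant. For $L=\Oc(N)$ its cost can be lowered to about $N^\omega$ \cite{ALV}, where $2\le\omega\le9/4$ \cite{OA} is the exponent of matrix multiplication. All these methods store at least $N^2$ numbers. Pivoting on displacement generators \cite{GKO} takes $\Oc(LN^{2-1/m})$ operations. We know of no earlier near-quadratic solution of Problem~\ref{PIP} in any dimension $m\ge2$.

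Here we replace the $N$ successive pivot choices by a flow that decides on all points at once. The flow can be followed with polylogarithmically many evaluations of a Christoffel function, and these do not require the Vandermonde matrix to be formed.

\subsection{Outline}
Section~\ref{main} states the results. Section~\ref{weighted} recalls why volume sampling yields good nodes. In Section~\ref{flow} we introduce the flow, and in Section~\ref{algorithm} we turn it into an exact sampler. Christoffel functions are computed in near-quadratic time in Section~\ref{christoffel} and in subquadratic time in Section~\ref{bands}. Section~\ref{solution} completes the proof of the main result. Applications and open questions follow in Sections~\ref{app} and~\ref{conc}.

\section{Main Result}\label{main}
We work in exact real arithmetic. An arithmetic operation, a comparison, an evaluation of $\exp$, $\log$ or $\cos$, and a draw of a standard normal number each have unit cost. Storage is the peak number of reals held in addition to the input. The symbol $\Ot$ hides powers of $\log L$.

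\begin{theorem}[Main Result]\label{mainT}
Let $m,n\ge1$, and let $\Pc$ and $f$ be as in Problem~\ref{PIP}. There is a randomized algorithm that, with probability one, returns a generic set $P\subseteq\Pc$ with
\[
\Lambda(P,\Pc)\le 2N^{3/2}
\]
and the coefficients of the interpolant of $f$ on $P$. It can be implemented in either of two ways:
\begin{enumerate}
\item[i)] with $\Ot\big(L\,N(m,2n)\big)$ expected operations and $\Ot\big(L+N(m,2n)\big)$ expected storage, where the constants are absolute;
\item[ii)] for each fixed $m$, with $\Ot(LN^{1-\delta})$ expected operations, where $\delta=\delta(m)>0$.
\end{enumerate}
\end{theorem}

Since $N(m,2n)\le2^mN$, part (i) gives near-quadratic time and near-linear storage for fixed $m$ and $L=\Oc(N)$. It does not use fast matrix multiplication. For the same $L$, part (ii) takes asymptotically less time than writing down the Vandermonde matrix.

Both parts rest on a statement in which no polynomials occur. Let $A\in\R^{L\times N}$ have rank $N$ and rows $a_1^T,\dots,a_L^T$. For an $N$-element set $S\subseteq\{1,\dots,L\}$, let $A_S$ be the submatrix with these rows. By the Cauchy--Binet formula,
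\[
\nu(S)=\frac{\det(A_S)^2}{\det(A^TA)}
\]
is a probability distribution, the \emph{volume distribution} of $A$. The \emph{leverage vector} of $A$ has the entries $a_i^T(A^TA)^{-1}a_i$.

\begin{theorem}\label{sampleT}
Let $A\in\R^{L\times N}$ have rank $N$, with $L\ge2$.
\begin{enumerate}
\item[i)] An exact sample from $\nu$ can be drawn from an expected number of $\Oc(\log^3L)$ leverage vectors of matrices $\Delta A$, with $\Delta$ positive diagonal, and $\Oc(L\log^4L)$ further expected operations. No other access to $A$ is needed.
\item[ii)] An exact sample from $\nu$ can be drawn with, in expectation, $\Oc(N\log^3L)$ products of $A$ or $A^T$ with a vector, $\Ot(LN)$ further operations, and storage $\Oc(L\log L)$.
\end{enumerate}
\end{theorem}

The closest earlier results known to us are the parallel samplers of \cite{AHLVXY,ACV}. They use the same information in polylogarithmically many rounds, but need polynomially many leverage vectors in total and sample approximately.

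\section{Weighted Vandermonde Systems}\label{weighted}
Write $\Pc=\{p_1,\dots,p_L\}$. Let $a(x)\in\R^N$ be the vector of monomials of degree $\le n$, and let $V$ be the Vandermonde matrix with rows $a(p_i)^T$. For weights $w\in[0,\infty)^L$ put
\[
\langle g,h\rangle_w=\sum_iw_i\,g(p_i)h(p_i),\qquad M_w=V^T\diag(w)V .
\]
We call $w$ \emph{admissible} if $M_w$ is positive definite. Every positive $w$ is admissible, and so is the indicator vector $\one_P$ of a generic set $P\subseteq\Pc$. If $q_1,\dots,q_N$ is an orthonormal basis of $\Pi_n$ for an admissible $w$, the (reciprocal) \emph{Christoffel function} is
\begin{equation}\label{K}
K_w(x)=\sum_kq_k(x)^2=a(x)^TM_w^{-1}a(x)=\max_{0\ne q\in\Pi_n}\frac{q(x)^2}{\|q\|_w^2}.
\end{equation}
It is positive and satisfies $\sum_iw_iK_w(p_i)=N$. The numbers $w_iK_w(p_i)$ form the leverage vector of $\diag(w)^{1/2}V$. The weighted least-squares polynomial of $f$ is
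\begin{equation}\label{Q}
Q_w=\sum_k\lambda_f(q_k)\,q_k,\qquad\text{where}\quad\lambda_f(q)=\sum_iw_if(p_i)q(p_i).
\end{equation}
For $w=\one_P$ the Lagrange polynomials are orthonormal. Hence $K_{\one_P}=\sum_p\ell_p^2$, and $Q_{\one_P}$ is the interpolant.

\begin{problem}\label{CP}
Given an admissible $w$, compute $K_w(p_1),\dots,K_w(p_L)$ and the coefficients of $Q_w$.
\end{problem}

The next two lemmas are known. We include their short proofs.

\begin{lemma}[\cite{CCLY}]\label{design}
A positive probability vector $w$ with $K_w\le2N$ on $\Pc$ can be obtained from $\lceil\log_2L\rceil$ instances of Problem~\ref{CP}.
\end{lemma}
\begin{proof}
Let $T=\lceil\log_2L\rceil$, $w^1_i=1/L$ and $w^{k+1}_i=w^k_iK_{w^k}(p_i)/N$. These are positive probability vectors. Let $w$ be the mean of $w^1,\dots,w^T$. By \eqref{K}, $1/K_w(x)$ is a minimum of linear functions of $w$, hence concave in $w$. Together with the inequality of arithmetic and geometric means, this gives
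\[
K_w(p_i)\le\prod_{k=1}^TK_{w^k}(p_i)^{1/T}=N\big(w_i^{T+1}/w_i^1\big)^{1/T}\le NL^{1/T}\le2N.\qedhere
\]
\end{proof}

\begin{lemma}[cf.\ \cite{AB,DW}]\label{expect}
Let $w$ be a positive probability vector, and draw $P$ from the volume distribution of $\diag(w)^{1/2}V$. Then $P$ is generic and $\E\sum_{p\in P}\|\ell_p\|_w^2\le N$.
\end{lemma}
\begin{proof}
Only generic sets have positive probability. Write $w^S=\prod_{i\in S}w_i$. For $\#T=N-1$, let $D_T(x)$ be the determinant with rows $a(p_i)^T$, $i\in T$, and $a(x)^T$. By Cramer's rule, $\ell_{p_i}(x)^2\det(V_S)^2=D_{S\setminus\{i\}}(x)^2$ if $S$ indexes a generic set. Therefore
\[
\det(M_w)\,\E\sum_{p\in P}\ell_p(x)^2\le\sum_{\#T=N-1}w^TD_T(x)^2\sum_{i\notin T}w_i\le\sum_{\#T=N-1}w^TD_T(x)^2 .
\]
By Cauchy--Binet, the last sum is the coefficient of $\varepsilon$ in $\det(M_w+\varepsilon a(x)a(x)^T)$, which is $\det(M_w)K_w(x)$. Now put $x=p_j$, multiply by $w_j$ and sum over $j$.
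\end{proof}

\section{The Selection Flow}\label{flow}
In this section and the next, $A\in\R^{L\times N}$ is any matrix of rank $N$, and $\|\cdot\|$ is the maximum norm. The case $L=N$ is trivial, so we assume $L>N$. For $z\in\R^L$ define
\[
M(z)=\sum_j\eu^{z_j}a_ja_j^T,\qquad
\nu_z(S)=\frac{\eu^{z\cdot\one_S}\det(A_S)^2}{\det M(z)},\qquad
\tau_j(z)=\eu^{z_j}a_j^TM(z)^{-1}a_j .
\]
Thus $\nu_z$ and $\tau(z)$ are the volume distribution and the leverage vector of $\diag(\eu^{z_j/2})A$. Differentiating $\log\det M(z)$ in two ways shows that
\begin{equation}\label{marg}
\tau(z)=\sum_S\nu_z(S)\,\one_S\in[0,1]^L .
\end{equation}
In the maximum norm, $\tau$ obeys bounds that do not depend on $L$, $N$ or $A$.

\begin{lemma}\label{tau}
\begin{enumerate}
\item[i)] $\|\tau(z)-\tau(z')\|\le\frac12\|z-z'\|$ for all $z,z'\in\R^L$.
\item[ii)] $\tau$ is holomorphic and satisfies $\|\tau\|\le2$ on $\{z\in\mathbb C^L:\|\operatorname{Im}z\|<\pi/4\}$.
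\end{enumerate}
\end{lemma}
\begin{proof}
For real $z$ put $b_j=\eu^{z_j/2}M(z)^{-1/2}a_j$. Then $\sum_jb_jb_j^T=I$ and $\tau_j=b_j^Tb_j$. We have $\partial_k\tau_j=\delta_{jk}\tau_j-(b_j^Tb_k)^2$ and $\sum_k(b_j^Tb_k)^2=\tau_j$. Hence $\sum_k|\partial_k\tau_j|=2\tau_j(1-\tau_j)\le\frac12$, which proves (i).

For real $\theta$ with $\|\theta\|<\pi/4$, let $C=\sum_j\eu^{\mathrm i\theta_j}b_jb_j^T$, so that $M(z+\mathrm i\theta)=M(z)^{1/2}CM(z)^{1/2}$. For $u\in\mathbb C^N$,
\[
\operatorname{Re}(u^*Cu)=\sum_j\cos\theta_j\,|b_j^Tu|^2\ge u^*u/\sqrt2 .
\]
So $C$ is invertible and $C^{-1}$ has spectral norm at most $\sqrt2$. Consequently $|\tau_j(z+\mathrm i\theta)|=|b_j^TC^{-1}b_j|\le\sqrt2$, which proves (ii).
\end{proof}

The \emph{selection flow} is the initial value problem
\begin{equation}\label{ode}
y'(t)=\tau\big(t\,y(t)\big),\qquad y(0)=g\in\R^L .
\end{equation}
Its right-hand side is smooth and bounded, so solutions exist for all times. It is the probability flow of a Gaussian mixture; compare \cite{KM,Song}.

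\begin{proposition}\label{law}
Let $g$ be a standard normal vector, and let $S\sim\nu$ be independent of $g$. For every $t\ge0$, the solution $y(t)$ of \eqref{ode} has the same law as $Y_t=t\one_S+g$. The conditional law of $S$ given $Y_t$ is $\nu_{tY_t}$.
\end{proposition}
\begin{proof}
Let $\varphi$ be the standard normal density on $\R^L$. Then $Y_t$ has the density $\rho_t(y)=\sum_S\nu(S)\varphi(y-t\one_S)$. Since $\#S=N$, we have
\[
\varphi(y-t\one_S)=\varphi(y)\,\eu^{-t^2N/2}\,\eu^{ty\cdot\one_S}.
\]
This proves the second claim. With \eqref{marg} it also gives
\[
\partial_t\rho_t=-\operatorname{div}\sum_S\nu(S)\varphi(y-t\one_S)\one_S=-\operatorname{div}\big(\rho_t(y)\,\tau(ty)\big).
\]
Let $\Phi_t:g\mapsto y(t)$ be the flow, which is a diffeomorphism of $\R^L$. By this continuity equation and Liouville's formula, $\rho_t(\Phi_t(g))\det D\Phi_t(g)$ does not depend on $t$. It therefore equals $\varphi(g)$, which is the first claim.
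\end{proof}

For $y\in\R^L$, let $\Top(y)$ be the set of indices of the $N$ largest entries, with ties broken by index. Put
\[
\gap(y)=\min_{i\in\Top(y)}y_i-\max_{j\notin\Top(y)}y_j,\qquad
\leak(t,y)=\sum_{j\notin\Top(y)}\tau_j(ty).
\]
By Proposition~\ref{law}, the law of $\Top(y(t))$ tends to $\nu$ as $t\to\infty$. The following lemma lets us recognize the limit at a finite time.

\begin{lemma}\label{trap}
Let $y$ solve \eqref{ode} and let $t_0>0$. If $\gap(y(t_0))>0$ and $\leak(t_0,y(t_0))\le\frac14$, then $\Top(y(t))=\Top(y(t_0))$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
Let $S=\Top(y(t_0))$. Every other $N$-element set contains an index outside $S$, so \eqref{marg} gives $\nu_{t_0y(t_0)}(S)\ge\frac34$. Let $[t_0,t_1)$ be the maximal interval on which $\nu_{ty(t)}(S)>\frac12$ and $y_i(t)>y_j(t)$ for all $i\in S$, $j\notin S$.

On this interval $y_i'>\frac12>y_j'$, so both $y_i-y_j$ and $t(y_i-y_j)$ increase. For any other $N$-element set $S'$, pair the elements of $S\setminus S'$ with those of $S'\setminus S$. This shows that $\nu_{ty(t)}(S')/\nu_{ty(t)}(S)$ does not increase. Hence $\nu_{ty(t)}(S)\ge\frac34$ throughout. Both defining inequalities would thus remain strict at a finite $t_1$, and so $t_1=\infty$.
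\end{proof}

\section{Algorithm}\label{algorithm}
We integrate \eqref{ode} by Picard iteration on Chebyshev nodes. In the context of sampling, this collocation technique appears in \cite{LSV}.

\begin{lemma}\label{integrate}
Let $\sigma\ge2$ be an integer and $\|g\|\le\sigma$. A vector $\hat y$ with $\|\hat y-y(\sigma)\|\le\eu^{-\sigma^2}$ can be computed with $160\sigma^6$ evaluations of $\tau$ at real arguments, $\Oc(L\sigma^8)$ further operations, and storage $\Oc(L\sigma^2+\sigma^4)$.
\end{lemma}
\begin{proof}
Put $k=2\sigma^2$, $r=1/(10\sigma)$ and $h=r/4$. We divide $[0,\sigma]$ into $40\sigma^2$ intervals of length $h$. Consider one of them, $I=[t_0,t_0+h]$, and a real vector $u_0$ with $\|u_0\|\le3\sigma$. Let $u$ solve $u'=\tau(tu)$ with $u(t_0)=u_0$.

For complex $t$ and $y$ with $|t-t_0|\le r$ and $\|y-u_0\|\le2r$,
\[
\|ty-t_0u_0\|\le3\sigma r+2r(\sigma+r)\le7\sigma r<\pi/4 .
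\]
By Lemma~\ref{tau}(ii), the field $\tau(ty)$ is holomorphic and bounded by $2$ on this polydisc. By Cauchy's existence theorem, $u$ is holomorphic for $|t-t_0|<r$, with $\|u'\|\le2$. Cauchy's estimates then show that on $I$ the function $u'$ differs from its Taylor polynomial of degree $k-1$ by at most $3\cdot4^{-k}$.

For a function $v$ on $I$, let $Jv(t)$ be the integral from $t_0$ to $t$ of the polynomial interpolating $v$ at the $k$ Chebyshev zeros of $I$. Suppose that $q$ has degree $<k$ and $|q|\le1$ at the Chebyshev zeros of $[-1,1]$. Gauss--Chebyshev quadrature gives $\int_{-1}^1q^2\le\pi$, and so $\int_{-1}^1|q|\le4$. Thus $\sup_I\|Jv\|\le2h\sup_I\|v\|$. As $J$ integrates polynomials of degree $<k$ exactly,
\[
\sup_I\|u-u_0-Ju'\|\le(h+2h)\cdot3\cdot4^{-k}\le4^{-k}.
\]

Define $u^0\equiv u_0$ and $u^{j+1}=u_0+J[\tau(tu^j(t))]$. Each iteration uses $k$ evaluations of $\tau$ and $\Oc(k^2L)$ further operations. By Lemma~\ref{tau}(i), the errors $\epsilon_j=\sup_I\|u^j-u\|$ satisfy
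\[
\epsilon_0\le1,\qquad\epsilon_{j+1}\le h\sigma\epsilon_j+4^{-k}=\epsilon_j/40+4^{-k}.
\]
Hence $\epsilon_k\le2\cdot4^{-k}$. We start the next interval from $u^k(t_0+h)$.

The field has Lipschitz constant $t/2$ in $y$. By Gr\"onwall's inequality, the flow magnifies each local error by at most $\eu^{\sigma^2/4}$. The accumulated error is therefore at most
\[
80\sigma^2\,16^{-\sigma^2}\eu^{\sigma^2/4}\le\eu^{-\sigma^2}\qquad(\sigma\ge2).
\]
Since $\|y(t)\|\le2\sigma$ on $[0,\sigma]$, induction over the intervals shows that every starting vector indeed has norm at most $3\sigma$. The number of evaluations is $40\sigma^2k^2=160\sigma^6$.
\end{proof}

\begin{algo}[Exact volume sampling]\label{A1}\leavevmode
\begin{enumerate}
\item Draw a standard normal vector $g\in\R^L$. It stays fixed from now on. Set $\sigma=\sigma_0:=\big\lceil\sqrt{32\log(72L^2)}\,\big\rceil$.
\item If $\|g\|>\sigma$, go to step 4. Otherwise compute $\hat y$ by Lemma~\ref{integrate}.
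\item If $\gap(\hat y)\ge1$ and $\leak(\sigma,\hat y)\le\frac18$, return $\Top(\hat y)$.
\item Replace $\sigma$ by $2\sigma$ and go to step 2.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{sampleT}(i)]
Consider a round with $\|g\|\le\sigma$. If one of the vectors $\hat y$ and $y(\sigma)$ has gap at least $1$, then both have the same top set. In that case their gaps differ by at most $2\eu^{-\sigma^2}<1$. By Lemma~\ref{tau}(i), their leaks differ by at most $L\sigma\eu^{-\sigma^2}/2\le\frac1{16}$. This has two consequences:
\begin{enumerate}
\item[a)] If the algorithm returns a set, then Lemma~\ref{trap} applies at $t_0=\sigma$, and this set equals $\Top(y(t))$ for all $t\ge\sigma$.
\item[b)] The round succeeds if $\|g\|\le\sigma$, $\gap(y(\sigma))\ge2$ and $\leak(\sigma,y(\sigma))\le\frac1{16}$.
\end{enumerate}

Let $\epsilon=2L\eu^{-\sigma^2/32}$, an upper bound for the probability that $\|g\|>\sigma/4$. To estimate the probabilities of the last two conditions in (b), we may replace $y(\sigma)$ by $Y=\sigma\one_S+g$, by Proposition~\ref{law}. If $\|g\|\le\sigma/4$, then $\Top(Y)=S$ and $\gap(Y)\ge\sigma/2\ge2$. The same proposition and \eqref{marg} give
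\[
\E\leak(\sigma,Y)=\E\,\#\big(S\setminus\Top(Y)\big)\le N\epsilon .
\]
By Markov's inequality, the conditions in (b) fail with probability at most
\[
(2+16N)\epsilon\le36L^2\eu^{-\sigma^2/32}.
\]
For $\sigma=2^j\sigma_0$ this is at most $2^{-4^j}$. So the algorithm stops almost surely, and for each fixed $c$ the final value of $\sigma$ satisfies $\E\sigma^c=\Oc(\sigma_0^c)$. Lemma~\ref{integrate} now yields the cost bounds, as well as expected storage $\Oc(L\log L)$.

By (a), $\Top(y(t))$ converges almost surely to the output. Its law converges to $\nu$, so the output has law exactly $\nu$.
\end{proof}

\section{Christoffel Functions in Near-Quadratic Time}\label{christoffel}
The sums in \eqref{K} and \eqref{Q} can be accumulated while an orthonormal basis is generated, and each basis vector can then be discarded. We generate the basis by the Lanczos method with a random diagonal scaling, a standard device in exact linear algebra \cite{Wied,EGGSV}. Blocks of size $s>1$ are needed only in Section~\ref{bands}. A product of \emph{format} $(u,v,v')$ is the product of a $u\times v$ matrix and a $v\times v'$ matrix.

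\begin{lemma}\label{lanczos}
Let $G\in\R^{D\times D}$ be the Gram matrix of a family spanning a Euclidean space $U\neq0$, and let $1\le s\le D$. With probability one, the coordinate vectors of an orthonormal basis of $U$ can be generated in at most $\lceil D/s\rceil$ blocks of at most $s$ columns. Each block costs $\Oc(1)$ products of $G$ with $D\times s$ matrices, $\Oc(1)$ products of formats $(s,D,s)$ and $(D,s,s)$, and $\Oc(Ds+s^3)$ further operations. Only $\Oc(1)$ blocks are stored at a time.
\end{lemma}
\begin{proof}
Let $r=\dim U$ and $B=\Delta G\Delta$, where $\Delta$ is diagonal with independent standard normal entries. We claim that $B$ almost surely has $r$ distinct positive eigenvalues. The discriminant of $\det(\lambda I-B)/\lambda^{D-r}$ is a polynomial in $\Delta$, so one example suffices. Choose a positive definite $r\times r$ principal submatrix of $G$. Start from $\Delta=0$ and make the corresponding entries nonzero one at a time. If the new entry is small enough, the old positive eigenvalues stay distinct and one smaller positive eigenvalue appears. This proves the claim.

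Let $Z$ be the product of $B$ and a standard normal $D\times s$ matrix. Almost surely, the columns of $B^jZ$, $0\le j<\lceil r/s\rceil$, span the range of $B$. Again one example suffices. Divide the $r$ eigenvectors into $s$ groups of size at most $\lceil r/s\rceil$, and let the columns of $Z$ be the sums over the groups. The assertion then follows from the regularity of univariate Vandermonde matrices.

On its range, $B$ is self-adjoint for the inner product $u^TBv$. Let $X_0=0$, and obtain $X_1$ by orthonormalizing $Z$ for this inner product. Obtain $X_{j+1}$ by orthonormalizing
\[
BX_j-X_j(X_j^TB^2X_j)-X_{j-1}(X_{j-1}^TB^2X_j).
\]
Each orthonormalization uses the Gram matrix of the block and discards dependent columns. By self-adjointness, $BX_j$ is orthogonal to $X_i$ for $i\le j-2$. So the blocks $X_j$ form an orthonormal basis of the range of $B$. The blocks $\Delta X_j$ are the required coordinates.
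\end{proof}

\begin{proof}[Proof of Theorem~\ref{sampleT}(ii)]
Apply Lemma~\ref{lanczos} to $G=M(z)$ with $s=1$. It produces vectors $q_1,\dots,q_N$ with $M(z)^{-1}=\sum_kq_kq_k^T$. Hence $\tau_j(z)=\eu^{z_j}\sum_k(Aq_k)_j^2$. One evaluation of $\tau$ thus takes $\Oc(N)$ products with $A$ or $A^T$, $\Oc(LN)$ further operations, and storage $\Oc(L)$. Now use Algorithm~\ref{A1}.
\end{proof}

For polynomial arithmetic we follow \cite{CKL}. Let $\zeta_j=(2^j,3^j,5^j,\dots)\in\R^m$ be formed from the first $m$ primes. For $d\le n$ and $T=N(m,2d)$, consider the matrix $(\zeta_j^\gamma)$ with $0\le j<T$ and $|\gamma|\le2d$. It is a transposed univariate Vandermonde matrix with the distinct nodes $\zeta_1^\gamma$. This matrix, its transpose and their inverses can be applied to a vector in $\Ot(T)$ operations \cite{CKL,Pan}.

At this cost we can pass between the coefficients of $q\in\Pi_{2d}$ and its values $q(\zeta_j)$. Likewise, for a linear functional $\mu$ on $\Pi_{2d}$, we can pass between its \emph{moments} $\mu(x^\gamma)$ and a representation
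\begin{equation}\label{quad}
\mu(q)=\sum_{j<T}c_j\,q(\zeta_j).
\end{equation}
In particular, we can multiply two polynomials whose degrees sum to at most $2d$, and compute the moments of $q\mapsto\mu(Fq)$ on $\Pi_{2d-\deg F}$, in $\Ot(T)$ operations.

\begin{proposition}\label{quadratic}
With probability one, Problem~\ref{CP} can be solved with $\Ot(L\,N(m,2n))$ operations and storage $\Ot(L+N(m,2n))$.
\end{proposition}
\begin{proof}
Let $T=N(m,2n)\le L^2$. Compute the moments of $\mu(q)=\sum_iw_iq(p_i)$ up to degree $2n$, and those of $\lambda_f$ up to degree $n$. Treating one point at a time, this takes $\Oc(LT)$ operations. The product of $M_w$ with the coefficient vector of $q\in\Pi_n$ has the entries $\mu(x^\alpha q)$, so it costs $\Ot(T)$.

Apply Lemma~\ref{lanczos} to $M_w$ with $s=1$, and accumulate the polynomials $\sum q_k^2\in\Pi_{2n}$ and $\sum\lambda_f(q_k)q_k$. This takes $\Ot(NT)$ operations, and $N\le L$. Finally, evaluate the single polynomial $K_w$ on $\Pc$ in $\Oc(LT)$ operations.
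\end{proof}

\section{Bands of Orthogonal Polynomials}\label{bands}
In this section $m$ is fixed, and constants may depend on it. To get below quadratic time, we split $\Pi_n$ into orthogonal pieces and apply the Lanczos method to each piece. This requires a compact description of the pieces.

Fix an admissible $w$. For $0\le j\le n$, let $\Vc_j$ be the orthogonal complement of $\Pi_{j-1}$ in $\Pi_j$, and put $\Vc_j=\Pi_j=0$ for $j<0$. The \emph{band} between the degrees $k$ and $l\le n$ is
\[
W(k,l)=\Pi_l\cap\Pi_k^\perp=\bigoplus_{k<j\le l}\Vc_j .
\]
A product of two spaces means the span of all products of their elements.

\begin{lemma}\label{grow}
If $l-k\ge2$ and $0\le l<n$, then $\Pi_1W(k,l)=W(k-1,l+1)$.
\end{lemma}
\begin{proof}
The inclusion $\subseteq$ holds for every band, because multiplication by $x_i$ is symmetric. The left side contains $W(k,l)$, so it remains to find $\Vc_{l+1}$ and $\Vc_k$ in it.

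The spaces $x_i\Vc_l$ lie in $W(k,l)+\Vc_{l+1}$, and their leading forms span all forms of degree $l+1$. This gives $\Vc_{l+1}$.

For $k\ge0$, the space $x_1\Vc_{k+1}$ lies in $\Vc_k+W(k,l)$. If $q\in\Vc_k$ is orthogonal to it, then $x_1q\perp\Vc_{k+1}$. Hence $\deg(x_1q)\le k$ and $q=0$. So $x_1\Vc_{k+1}$ projects onto $\Vc_k$.
\end{proof}

\begin{theorem}\label{generate}
There is a constant $C_m\ge2$ with the following property. Let $e\ge1$, $d=(m+1)e$, $k\ge d$ and $l=k+2e$ be integers with $l+d\le n$. Put $R=\lceil C_m(n/e)^{m-1}\rceil$. Then for almost all $F_1,\dots,F_R\in W(k,l)$,
\[
W(k-d,l+d)=\Pi_dF_1+\dots+\Pi_dF_R .
\]
\end{theorem}
\begin{proof}
Write $W_j=W(k-j,l+j)$. By Lemma~\ref{grow}, $W_j=\Pi_jW_0$ for $0\le j\le d$. The inclusion $\supseteq$ therefore always holds, and equality means that some minor does not vanish. So it suffices to find one family of $\Oc((n/e)^{m-1})$ generators.

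\emph{Step 1: the multiples of one polynomial.}
Choose $F_1,F_2,\dots\in W_0$ successively, each maximizing the dimension of $\sum_{j\le i}\Pi_eF_j\subseteq W_e$. Let $r$ be the first index at which the dimension grows by less than $\dim\Pi_e$. Since $\dim W_e\le4e(n+1)^{m-1}$ and $\dim\Pi_e\ge e^m/m!$, we have $r=\Oc((n/e)^{m-1})$.

For $F\in W_0$, let $\phi_F:\Pi_e\to W_e/\sum_{j<r}\Pi_eF_j$ be multiplication by $F$. Among these maps, $\phi_{F_r}$ has maximal rank, and its kernel contains some $h\ne0$. Then $\phi_F(h)$ lies in the image of $\phi_{F_r}$ for every $F$. Otherwise $\phi_{F_r+\varepsilon F}$, which sends $h/\varepsilon$ to $\phi_F(h)$, would have larger rank for small $\varepsilon\ne0$. (This is the classical argument for spaces of matrices of bounded rank \cite{Fl}.) Thus $hW_0\subseteq\sum_{j\le r}\Pi_eF_j$, and so
\begin{equation}\label{hW}
hW_{d-e}\subseteq\sum_{j\le r}\Pi_dF_j .
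\end{equation}

\emph{Step 2: generators modulo $h$.}
By homogenization, identify $\Pi_j$ with the space $\Hc_j$ of forms of degree $j$ in $m+1$ variables, and regard $h$ as an element of $\Hc_e$. Choose linear coordinates $\xi_0,\dots,\xi_m$ and scale $h$ so that it is monic of degree $e$ in $\xi_0$. Every form then has a unique remainder modulo $h$ of degree $<e$ in $\xi_0$. For $\alpha\in\N^m$ write $\xi^\alpha=\xi_1^{\alpha_1}\cdots\xi_m^{\alpha_m}$.

Forms act on functionals by $(u\cdot\lambda)(q)=\lambda(uq)$. For $-e\le j\le d$, define
\[
\psi:\Hc_{l+j}\to\Hc_{k-j}^*,\qquad\psi(q)=\langle q,\cdot\rangle_w .
\]
This map is onto, since $k-j\le l+j\le n$. Its kernel is $W_j$, and $\psi(uq)=u\cdot\psi(q)$.

For $0\le c\le n$, let $\Nc(c)$ be the set of $\beta\in\N^m$ with $|\beta|=c$ and at most one entry not divisible by $e$. It has $\Oc((n/e)^{m-1})$ elements. We need two facts about it.
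\begin{itemize}
\item If $|\alpha|\ge c+me$, then $\alpha\ge\beta$ for some $\beta\in\Nc(c)$. Round the entries of $\alpha$ down to multiples of $e$, then reduce them to zero one after another, stopping when the sum is $c$.
\item If $|\alpha|\le c-me$, then $\alpha\le\beta$ for some $\beta\in\Nc(c)$. Round the entries up, then increase one of them.
\end{itemize}

Multiplication by $h$ is injective, so $h$ maps $\Hc_{k+e}^*$ onto $\Hc_k^*$. For each $\beta\in\Nc(l)$ we can therefore choose $u_\beta\in\Hc_{l-e}$ with $h\cdot\psi(u_\beta)=\psi(\xi^\beta)$. Then
\[
F'_\beta=\xi^\beta-hu_\beta\in W_0 .
\]
For $\gamma\in\Nc(k+1)$, let $\lambda_\gamma\in\Hc_{k+e}^*$ extract the coefficient of $\xi_0^{e-1}\xi^\gamma$ in the remainder modulo $h$. Choose $v_\gamma\in\Hc_{l-e}$ with $\psi(v_\gamma)=\lambda_\gamma$. Since $h\cdot\lambda_\gamma=0$,
\[
F''_\gamma=hv_\gamma\in W_0 .
\]

\emph{Step 3: the three families generate.}
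Let $q\in W_d$. Each monomial $\xi_0^i\xi^\alpha$ of its remainder has $|\alpha|=l+d-i>l+me$, so it is divisible by some $\xi^\beta$ with $\beta\in\Nc(l)$. Hence
\[
q=\sum_\beta g_\beta F'_\beta+hu,\qquad g_\beta\in\Hc_d,\quad u\in\Hc_{l+d-e}.
\]
Applying $\psi$ shows that the functional $\psi(u)\in\Hc_{k-me}^*$ annihilates all multiples of $h$.

We claim that the functionals $g\cdot\lambda_\gamma$ with $g\in\Hc_d$ span this annihilator. They belong to it, so it suffices to show that they do not all vanish on a nonzero remainder $\varrho\in\Hc_{k-me}$. Take a monomial $\xi_0^i\xi^\alpha$ of $\varrho$ with $i$ maximal, and take $\gamma\in\Nc(k+1)$ with $\gamma\ge\alpha$. The monomial $g=\xi_0^{e-1-i}\xi^{\gamma-\alpha}$ has degree $d$. The form $g\varrho$ is its own remainder, so $\lambda_\gamma(g\varrho)\ne0$. This proves the claim.

Thus $\psi(u)=\sum_\gamma g'_\gamma\cdot\lambda_\gamma$ with $g'_\gamma\in\Hc_d$, and $u'=u-\sum_\gamma g'_\gamma v_\gamma$ lies in $W_{d-e}$. We obtain
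\[
q=\sum_\beta g_\beta F'_\beta+\sum_\gamma g'_\gamma F''_\gamma+hu',
\]
and \eqref{hW} finishes the proof.
\end{proof}

We use one fact on rectangular matrix multiplication \cite{LR,HP}: the exponent $\omega(1,1,\kappa)$ of products of format $(v,v,v^\kappa)$ satisfies $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$. Hence for each $\eta>0$ there is an integer $\kappa(\eta)\ge2$ such that products of formats $(v,v,u)$, $(v,u,v)$ and $(u,v,v)$ cost
\begin{equation}\label{rect}
\Oc(uv^{1+\eta})\quad\text{operations whenever}\quad u\ge v^{\kappa(\eta)} .
\end{equation}

\begin{proposition}\label{subquadratic}
For each $m$ there is $\delta>0$ such that, with probability one, Problem~\ref{CP} can be solved with $\Oc(LN^{1-\delta})$ operations.
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Put
\[
\kappa_1=\kappa\Big(\frac1{4m}\Big),\qquad\kappa_2=\kappa\Big(\frac1{4m\kappa_1}\Big),\qquad\delta=\frac1{4m\kappa_1\kappa_2}\le\frac1{16}.
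\]
Let $e=\lfloor nN^{-2\delta}\rfloor\ge1$, $d=(m+1)e$ and $b=n/e=\Theta(N^{2\delta})$. Take $R$ from Theorem~\ref{generate}, and set $s=R^{\kappa_1}$ and $D=R\,N(m,3d)=\Theta(N/b)$. Then $s^{\kappa_2}=\Oc(\sqrt N)$, so $s^{\kappa_2}\le D$. By \eqref{rect}, products of formats $(R,R,s)$ and $(R,s,R)$ cost $\Oc(Rsb^{1/4})$. Products of formats $(s,D,s)$ and $(D,s,s)$ cost $\Oc(Dsb^{1/4})$. All logarithms hidden in this proof are powers of $\log N$.

\emph{Moments and evaluation.}
We use baby steps and giant steps as in \cite{NZ}. With $v=\lceil\sqrt{2n+1}\,\rceil$, every exponent of degree $\le2n$ has the form $\alpha+v\alpha'$ with $\alpha,\alpha'\in\{0,\dots,v-1\}^m$. The matrices $X=(p_i^\alpha)$ and $X'=(p_i^{v\alpha'})$ have $L$ rows and $\Theta(\sqrt N)$ columns. The moments of $\mu(q)=\sum_iw_iq(p_i)$ are entries of $X^T\diag(w)X'$, and those of $\lambda_f$ are obtained in the same way. If the coefficients of a polynomial in $\Pi_{2n}$ are arranged in a matrix $C$, its values on $\Pc$ are the scalar products of corresponding rows of $XC$ and $X'$. Strassen's algorithm on square blocks does all this in $\Oc(LN^{0.91})$ operations. It remains to compute the polynomials $K_w$ and $Q_w$ from the moments.

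\emph{Stages.}
For $0\le c\le n$ with $c\equiv n\pmod e$, let $U_c=W(c-2d-2e,c)$. We treat these $\Oc(b)$ values of $c$ in increasing order. Stage $c$ generates an orthonormal basis $\{q\}$ of $U_c$ and computes $\sum_qq^2$. It also computes $\sum_q\lambda(q)q$ for $R+1$ functionals $\lambda$ on $\Pi_c$.

One of these functionals is $\lambda_f$. The spaces $U_c$ with $c\equiv n\pmod{2d+2e}$ decompose $\Pi_n$ orthogonally, so adding their contributions gives $K_w$ and $Q_w$.

The other $R$ functionals vanish on $\Pi_{c-2e}$ and take independent standard normal values on the remaining monomials. The Riesz representer of such a functional in $\Pi_c$ lies in $W(c-2e,c)\subseteq U_c$, and therefore equals $\sum_q\lambda(q)q$. So stage $c$ delivers $R$ independent, nondegenerate Gaussian elements of $W(c-2e,c)$.

At stage $c$ we know a family $\{x^\alpha F_i:|\alpha|\le d',\ i\le R\}$ spanning $U_c$, with $d'\le3d$. If $c<2d+2e$, then $U_c=\Pi_c$, and we take $d'=c$ and all $F_i=1$. Otherwise we take $d'=d$ and the elements $F_i$ delivered by stage $c-d$. These work almost surely by Theorem~\ref{generate}. We pad the family with zeros to length $D$ and apply Lemma~\ref{lanczos} to its Gram matrix $G$. A basis element $q=\sum_iq_iF_i$ is represented by its cofactors $q_i\in\Pi_{d'}$ and is never expanded.

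\emph{Cost of a stage.}
Let $T=N(m,2d')$, so that $RT=\Oc(D)$. In $\Ot(R^2N)$ operations we compute all values $\lambda(x^\alpha F_i)$ and, by \eqref{quad}, matrices $C_j\in\R^{R\times R}$ with
\[
\mu(F_iF_{i'}u)=\sum_{j<T}(C_j)_{ii'}\,u(\zeta_j)\qquad\text{for all }u\in\Pi_{2d'} .
\]
To multiply $G$ by a block of $s$ columns, evaluate the $Rs$ cofactors at the $\zeta_j$, multiply the $j$-th $R\times s$ matrix of values by $C_j$, and apply the transposed evaluation map. This takes $\Ot(RsT)$ operations and $T$ products of format $(R,R,s)$.

Next, $\sum_qq^2=\sum_{i,i'}F_iF_{i'}H_{ii'}$ with $H_{ii'}=\sum_qq_iq_{i'}\in\Pi_{2d'}$. For each block we update the values $H_{ii'}(\zeta_j)$ by $T$ products of format $(R,s,R)$. Since $R+1\le s$, the cofactors of all sums $\sum_q\lambda(q)q$ are updated by one product of format $(s,D,s)$ and one of format $(D,s,s)$.

As $s^2\le D$, each of the $\Oc(D/s)$ blocks costs $\Ot(Dsb^{1/4})$. Expanding the results at the end of the stage costs $\Ot(R^2N)$. All stages together therefore cost
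\[
\Ot\big(b\,(D^2b^{1/4}+R^2N)\big)=\Ot\big(N^2b^{-3/4}+N^{5/4}\big)=\Oc(N^{2-\delta}).
\]
Since $N\le L$ and $\delta<0.09$, the proposition follows.
\end{proof}

\begin{remark}
The recent bound $\omega(1,1,\kappa)\le1+\kappa+1/(4\kappa)$ for $\kappa\ge1$ \cite{Uz} allows $\kappa(\eta)=\Oc(1/\eta)$. With it, the proof gives $\delta(m)\ge c\,m^{-4}$ for an absolute constant $c>0$.
\end{remark}

\section{Solution of the Scattered PIP}\label{solution}
\begin{algo}[Node selection and interpolation]\label{A2}\leavevmode
\begin{enumerate}
\item Compute the weights $w$ of Lemma~\ref{design}.
\item Draw $P$ by applying Algorithm~\ref{A1} to $\diag(w)^{1/2}V$. If $L=N$, take $P=\Pc$.
\item Solve Problem~\ref{CP} for the weights $\one_P$. If $\sum_iw_iK_{\one_P}(p_i)\le2N$, return $P$ and $Q_{\one_P}$. Otherwise go back to step 2.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{mainT}]
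The set $P$ drawn in step 2 is generic, and the quantity tested in step 3 is $\sum_{p\in P}\|\ell_p\|_w^2$. By Lemma~\ref{expect} and Markov's inequality, each trial is accepted with probability at least $\frac12$. For an accepted set and $x\in\Pc$, the Cauchy--Schwarz inequality, \eqref{K} and Lemma~\ref{design} give
\[
\Big(\sum_{p\in P}|\ell_p(x)|\Big)^2\le N\sum_{p\in P}\ell_p(x)^2\le N\,K_w(x)\sum_{p\in P}\|\ell_p\|_w^2\le4N^3 .
\]
Thus $\Lambda(P,\Pc)\le2N^{3/2}$, and $Q_{\one_P}$ is the interpolant.

An evaluation of $\tau(z)$ in step 2 is an instance of Problem~\ref{CP} with the positive weights $w_i\eu^{z_i}$. By Theorem~\ref{sampleT}(i), the whole algorithm solves $\Oc(\log^3L)$ such instances in expectation. It needs $\Ot(L)$ further expected operations and storage. Proposition~\ref{quadratic} now gives (i), and Proposition~\ref{subquadratic} gives (ii).
\end{proof}

\section{Applications}\label{app}
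\paragraph{A1) General domains.}
Let $\Omega\subseteq\R^m$ be compact with nonempty interior. Let $\Pc\subseteq\Omega$ be a norming mesh \cite{CL}, that is, $\max_\Omega|q|\le C\max_\Pc|q|$ for all $q\in\Pi_n$. Applying this inequality to the polynomials $\sum_p\pm\ell_p$ shows that the nodes of Theorem~\ref{mainT} have Lebesgue constant at most $2CN^{3/2}$ on all of $\Omega$. For fixed $m$, such nodes can thus be extracted from a mesh of size $\Oc(N)$ in subquadratic expected time.

\paragraph{A2) Sparse matrices.}
Let $A\in\R^{L\times N}$ have rank $N$ and $Z\ge L$ nonzero entries. Theorem~\ref{sampleT}(ii) draws a volume sample, and in particular a basis among the rows, with $\Ot(NZ)$ expected operations and $\Ot(L)$ expected storage. Up to logarithms, this is the cost of one least-squares solve by $N$ steps of conjugate gradients. No fill-in occurs.

\paragraph{A3) Orthogonal polynomial ensembles.}
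For positive weights $w$, the volume distribution of $\diag(w)^{1/2}V$ is the orthogonal polynomial ensemble of the discrete measure $\sum_iw_i\delta_{p_i}$. Ensembles of this kind are used in Monte Carlo integration \cite{BH}. Step 2 of Algorithm~\ref{A2} samples the discrete ensemble exactly, within either time bound of Theorem~\ref{mainT}.

\section{Discussion and Conclusions}\label{conc}
\subsection{Summary}
The question of choosing generic nodes in a given scattered set was raised in \cite{HCHS}. For fixed $m$ and $L=\Oc(N)$, we have shown that the time and storage bounds of that paper can be met in expectation up to logarithmic factors, with a polynomial bound on the Lebesgue constant. With more storage, the expected time becomes subquadratic.

Several ingredients come from earlier work. Sampling a discrete distribution through its Gaussian convolutions is the idea of algorithmic stochastic localization \cite{EMS}, applied to determinantal processes in \cite{AHLVXY,ACV}. The deterministic flow appears in \cite{KM,Song}. Collocation with error estimates in the maximum norm was used for log-concave densities in \cite{LSV}, and collocation for diffusion samplers in \cite{GCS}. The idea of describing a large space of polynomials by few generators with short cofactors is related to the concise Gr\"obner bases of \cite{vdHL}.

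What we add to the sampling literature is the use of the dimension-free complex bound in Lemma~\ref{tau}, which makes the total number of queries polylogarithmic, and the stopping rule of Lemma~\ref{trap}, which makes the sample exact. Theorem~\ref{generate} then lets us answer each query in subquadratic time.

\subsection{Generalizations}
Apart from Lemma~\ref{tau}, Sections~\ref{flow} and~\ref{algorithm} use only that $\tau(z)$ is the mean of $\one_S$ under an exponential tilt of a distribution on $N$-element sets. Algorithm~\ref{A1} therefore applies to every such distribution whose tilted means satisfy the two bounds of that lemma. Theorem~\ref{sampleT}(ii) applies to any function system that has a fast transform and a fast transposed transform on $\Pc$.

\subsection{Remaining Problems}
Our bounds count exact operations, and we report no numerical experiments. Monomial moments, the points $\zeta_j$ and the Lanczos recurrence without reorthogonalization are unsuitable for floating-point arithmetic. A stable solver for Problem~\ref{CP} of comparable cost is needed to make the method practical. The saving $\delta(m)$ is of theoretical interest only.

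Fekete points satisfy $\Lambda\le N$, so our guarantee is weaker by a factor $2\sqrt N$. We do not know whether $\Lambda=\Oc(N)$ can be reached in near-quadratic time. Finally, $N(m,2n)$ is of order $N^2$ when $n$ is fixed and $m$ grows. In that regime Theorem~\ref{mainT} gives no improvement over elimination.

\end{document}
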